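# One Fourier Mode Generically Determines a Minimal Model of the Additive-Noise Heat Equation, up to Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the equation $du=\theta(x)\Delta u\,dt+\sigma(x)\,dW$ can be learned from repeated observations of one Fourier mode. The coefficients are smooth and positive, the noise is white in space and time, and the initial and boundary values are zero.

On an interval with constant $\sigma$, under an explicit open and dense endpoint condition, the law of one mode on an arbitrarily short time window determines $\sigma$ and the whole function $\theta$ up to reflection.

On a bounded Lipschitz domain of dimension $d\ge2$, we allow any nonzero $L^2$ sensor in place of the mode. For generic $\theta$, the true system is minimal, in dimension and then in Weyl volume, among all systems of this form with the same observed law. It is the only minimal one, up to a conformal change of variables and a scaling of the state. In this sense one scalar Gaussian process determines the domain, the diffusivity, the noise intensity and the sensor. Neither minimality nor a restriction on the coefficients can be omitted.

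For a known domain and a known sensor without symmetries, we obtain consistent estimators of generic coefficients from $M$ independent trajectories. At almost every point of a generic finite-dimensional model we obtain asymptotic normality at rate $\sqrt M$.

## 1 Introduction

Stochastic partial differential equations (SPDEs) model extended systems under random forcing. Their state has infinitely many coordinates, and an experiment records only a few. A basic question of system identification is whether those few coordinates determine the drift and the noise of the entire system.

We study this question for
$$
du(t,x)=\theta(x)\Delta u(t,x)\,dt+\sigma(x)\,dW(t,x),\qquad u(0,\cdot)=0,\qquad u|_{\partial D}=0,\tag{1}
$$
on a bounded domain $D\subset\mathbb R^d$. Guo, Cialenco and Zhong (2024) learn drift and noise jointly from independent trajectories. They apply their method to (1), with constant $\sigma$, by closing the equation on the observed Fourier modes. On an interval, a closed model with $N$ modes can identify at most $2N-1$ directions of $\theta$ (Guo et al., 2026, Lemma 2). As they point out, the exact modes depend on all of $\theta$ through the unobserved ones, and the closed model cannot use this dependence.

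We show that this dependence is strong enough for one mode to suffice. The observation is the scalar process $X_t=\int_Du(t,x)h(x)\,dx$ on $[0,T]$, for any $T>0$, and the coefficients are smooth.

* On an interval, with constant $\sigma$ and an explicit endpoint condition on $\theta$, one Fourier mode identifies $\theta$ up to reflection among all smooth diffusivities. There is an inversion formula (Theorem 1).
* For $d\ge2$, any $D$, $\sigma$ and $h\ne0$, and generic $\theta$, the law of $X$ has a unique minimal realization $(D,\theta,\sigma,h)$, up to conformal maps and a scaling of the state. None of the four objects has to be known, and the competing systems need not be generic (Theorems 2 and 3).
* When $D$ and $h$ are known and have no symmetry, generic coefficients can be estimated consistently from independent copies of $X$ (Theorem 4).

Since $X$ is a centered Gaussian process, only its covariance is available. This covariance contains the matrix of the *temperature* $q=\sigma^2/\theta$ in the eigenbasis of $\theta\Delta$, with rows and columns multiplied by unknown coefficients of the sensor. We construct traces in which these factors cancel. Their high-frequency limits give the joint distribution of the derivatives of $\log q$ along a random geodesic of the metric $\theta^{-1}|dx|^2$. A rigidity argument recovers the system from that distribution.

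Section 2 sets up the model, Section 3 states the theorems, and Section 4 gives examples that show the role of the assumptions. Section 5 concludes. The proofs are in Appendix A.

### 1.1 Related Works

The spectral approach to SPDE inference was developed by Huebner and Rozovskii (1995) and extended to non-commuting operators by Lototsky and Rozovskii (1999); see Cialenco (2018) for a survey. There the number of modes tends to infinity. Altmeyer and Reiß (2021) estimate a varying diffusivity at a point from a sensor that shrinks to that point. Here the sensor is fixed, and $\theta$ is recovered also away from its support.

In one dimension, coefficients of a deterministic heat equation can be recovered from a boundary trace by Sturm–Liouville theory (Pierce, 1979). In higher dimensions the spectrum alone does not always determine the domain (Gordon et al., 1992), while the spectrum together with boundary traces of eigenfunctions does (Belishev and Kurylev, 1992).

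Closest to this work are results on passive imaging. Helin et al. (2018) recover a metric from a wave driven by white noise. Feizmohammadi and Krupchyk (2025) recover a potential or a manifold from one solution of a heat equation, under generic spectral assumptions and geometric conditions. Both observe the solution on an open set, which amounts to infinitely many scalar sensors. Alberti et al. (2026) use finitely many scalar measurements, with a known input and a finite-dimensional class of unknowns. Reconstruction of geometry is also the subject of Assaad (2026) and of the preprint arXiv:2612.29008; we use no result from either.

Several of our tools are classical. Lemma 1 is a version of the state-space isomorphism theorem (Kalman, 1963). Proposition 1 is a Szegő-type limit theorem in the spirit of Widom (1979). Generic simplicity of eigenvalues is due to Uhlenbeck (1976), and generic reconstruction of a state from one scalar output to Aeyels (1981) and Takens (1981). We test null sets on finite-dimensional subspaces as in Hunt et al. (1992).

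## 2 Model Equation

A *system* is a quadruple $S=(D,\theta,\sigma,h)$. Here $D\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary, $\theta,\sigma\in C^\infty(\mathbb R^d)$ are positive, and the sensor $h\in L^2(D)$ is real and nonzero. Only the values of the coefficients on $\bar D$ matter. The noise $W$ is a cylindrical Wiener process on $L^2(D)$. A prime always refers to a second system.

Let $H=L^2(D,\theta^{-1}dx)$, with inner product $\langle\cdot,\cdot\rangle$. The Dirichlet operator $L=-\theta\Delta$ is self-adjoint on $H$, with form $\int_D|\nabla f|^2$ on $H^1_0(D)$. Let $0<\mu_1<\mu_2\le\cdots$ be its eigenvalues and $\phi_j$ its real orthonormal eigenfunctions. Put
$$
\eta=\theta h,\qquad \eta_j=\langle\eta,\phi_j\rangle=\int_Dh\phi_j,\qquad q=\frac{\sigma^2}{\theta},\qquad w=\log q,\qquad V=\int_D\theta^{-d/2}.
$$
We call $V$ the *Weyl volume*. It is the volume of $D$ in the metric $g=\theta^{-1}|dx|^2$.

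In every dimension, the observation of the mild solution is the Wiener integral
$$
X_t=\int_0^t\!\!\int_D\sigma\theta^{-1}\,e^{-(t-\tau)L}\eta\;W(d\tau,dx).
$$
Its covariance is $C(t,s)=\int_0^{t\wedge s}K(t-\tau,s-\tau)\,d\tau$, where
$$
K(t,s)=\langle qe^{-tL}\eta,e^{-sL}\eta\rangle=\sum_{j,l}K_{jl}e^{-\mu_jt-\mu_ls},\qquad K_{jl}=\eta_j\eta_l\langle q\phi_j,\phi_l\rangle.\tag{2}
$$
The series converges absolutely for $t,s>0$. Conversely,
$$
K(t,s)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big(C(t+\varepsilon,s+\varepsilon)-C(t,s)\big).\tag{3}
$$
The kernel $K$ is analytic on $(0,\infty)^2$. Hence two systems give the same law of $X$ on $[0,T]$ if and only if $K=K'$. We then say that they *have the same law*.

If the spectrum is simple, uniqueness of Dirichlet series shows that the law determines the eigenvalues with $\eta_j\neq0$, which are those with $K_{jj}>0$, and the corresponding numbers $K_{jl}$.

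**Definition 1.** A subset of the Fréchet space $\mathcal F=C^\infty(\mathbb R^d)$ is *negligible* if it lies in a countable union of closed sets, each null for every Gaussian measure of full support on $\mathcal F$, centered or not. A property holds for *generic* $\theta$ if it holds whenever $\log\theta$ is outside a negligible set.

Such closed sets have empty interior. A generic property therefore holds on a residual set, and also almost surely under every Gaussian prior of full support.

## 3 Learning Framework

### 3.1 Identification on an Interval

We begin with the domain used in the experiments of Guo et al. (2024).

**Theorem 1.** *Let $D=(0,2\pi)$, let $h(x)=\sin(kx/2)$ for some integer $k\ge1$, and let $\sigma$ be constant. Put $A=(\theta^{3/4}\theta_x)(0)$ and $B=(\theta^{3/4}\theta_x)(2\pi)$, and assume that $0$, $|A|$ and $|B|$ are distinct.*

*A system $(D,\theta',\sigma',h)$ with constant $\sigma'$ has the same law if and only if $\sigma'=\sigma$ and $\theta'$ equals $\theta$ or $\theta(2\pi-\cdot)$ on $D$.*

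*Moreover, $V=\lim_j\pi j/\sqrt{\mu_j}$. In the coordinate $y=\int_0^x\theta^{-1/2}$, with $\epsilon=\operatorname{sgn}(|A|-|B|)$,*
$$
\lim_{j\to\infty}\frac{K_{j,j+n}}{\sqrt{K_{jj}K_{j+n,j+n}}}=\epsilon^n\,\frac{\int_0^V\theta^{-1}\cos(n\pi y/V)\,dy}{\int_0^V\theta^{-1}\,dy},\qquad n\ge0.\tag{4}
$$

### 3.2 Identification in Any Dimension

Equation (1) has the following symmetries.

**Definition 2.** Systems $S,S'$ of the same dimension are *equivalent* if there are a constant $c\neq0$ and a diffeomorphism $\Psi:D'\to D$, affine if $d=1$, such that $d\Psi^{\intercal}d\Psi=\kappa^2I$ for a positive function $\kappa$ and
$$
\theta'=\kappa^{-2}\,\theta\circ\Psi,\qquad\sigma'=|c|\,\kappa^{-1}\,\sigma\circ\Psi,\qquad h'=c^{-1}\kappa^{(d+2)/2}\,h\circ\Psi.\tag{5}
$$

If $\sigma$ and $\sigma'$ are constant, then $\kappa$ is constant and $\Psi$ is a similarity.

Let $\gamma_{x,v}$ be the $g$-geodesic with initial position $x$ and velocity $v$. Define
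$$
J_0(x,v)=\frac{|v|^2}{2\theta(x)},\qquad J_k(x,v)=\frac{d^k}{dt^k}\Big|_{t=0}w(\gamma_{x,v}(t))\quad(k\ge1).
$$
For $k\ge1$, $J_k(x,\cdot)$ is a homogeneous polynomial of degree $k$. Also put $w_0=w$ and $w_{k+1}=\theta\nabla w\cdot\nabla w_k$. Finally, let $r=6d+1$ and $\mathcal P=\bar D\times(\mathbb R^d\setminus\{0\})$.

**Definition 3.** A system is *nondegenerate* if the following hold.

* **(N1)** Every eigenvalue is simple, and $\eta_j\neq0$ for all $j$.
* **(N2)** The map $\mathbf J=(J_0,\dots,J_r)$ is injective on $\mathcal P$, and its differential is injective at each point of $\mathcal P$.
* **(N3)** There are no points $(x_i,v_i,s_i)\in\mathcal P\times\mathbb R$, $1\le i\le r^2$, with distinct $x_i$, and real polynomials $p_k$ of degree at most $k$, such that $J_k(x_i,v_i)=p_k(s_i)$ for all $i$ and all $1\le k\le r$.
* **(N4)** The map $(w_2,\dots,w_r)$ is injective on $\{x\in D:\nabla w(x)\ne0\}$.

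**Theorem 2.** *Equivalent systems have the same law and the same Weyl volume. Conversely, let $S$ be nondegenerate and let $S'$ be any system with the same law.*

1. *Either $d'>d$, or $d'=d$ and $V'\ge V$.*
2. *Suppose that $d'=d$ and $V'=V$. If $d=1$, suppose also that $\sigma$ and $\sigma'$ are constant. Then $S'$ is equivalent to $S$.*

*In particular, two nondegenerate systems of dimension at least two have the same law if and only if they are equivalent.*

**Theorem 3.** *For every $D$, $\sigma$ and $h$, the system $(D,\theta,\sigma,h)$ is nondegenerate for generic $\theta$.*

Only $\theta$ is perturbed in Theorem 3. The noise level may be constant, and the sensor may be a prescribed Fourier mode or the indicator of a small ball.

### 3.3 Estimation of the Drift and the Noise

Now let $D$ and $h$ be known. We work in either of two models.

* **(A)** The noise level is an unknown constant, and no isometry $\Psi\ne\mathrm{id}$ of $D$ satisfies $h\circ\Psi=\pm h$.
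* **(B)** The noise level is an unknown function, $d\ge2$, and no conformal diffeomorphism $\Psi\ne\mathrm{id}$ of $D$ makes $\kappa^{(d+2)/2}h\circ\Psi$ proportional to $h$.

By (5), equivalent systems within either model have the same coefficients. The parameter is $\vartheta=(\log\theta,\log\sigma)$, and distances are measured in the supremum norm on $\bar D$. Given independent copies $X^1,\dots,X^M$ of $X$, we use the loss
$$
\mathcal E_M(\tilde\vartheta)=\|\hat C_M-C_{\tilde\vartheta}\|_{L^2([0,T]^2)},\qquad\hat C_M(t,s)=\frac1M\sum_{m=1}^MX^m_tX^m_s.
$$

### 3.4 Convergence Theorem

**Theorem 4.** *In model (A) or (B), the following hold as $M\to\infty$.*

1. *Let $\mathbb H$ be a compact set of smooth parameters of the model, and let the true $\vartheta\in\mathbb H$ be nondegenerate. Then minimizers over $\mathbb H$ of $\mathcal E_M(\tilde\vartheta)+M^{-1/4}V(\tilde\vartheta)$ converge to $\vartheta$ almost surely.*
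2. *Take a prior on the model under which $\log\theta$ is Gaussian with full support and independent of $\log\sigma$. For prior-almost every $\vartheta$, the posterior mass of each neighborhood of $\vartheta$ tends to one almost surely.*
3. *Fix $\sigma_0$ and linearly independent directions $\psi_1,\dots,\psi_n$ in the model, and put $\vartheta_\alpha=(\log\theta_0,\log\sigma_0)+\sum_i\alpha_i\psi_i$. For generic $\theta_0$ and Lebesgue-almost every true $\alpha$, the matrix $G_{il}=(\partial_iC_\alpha,\partial_lC_\alpha)_{L^2}$ is invertible, and measurable minimizers $\hat\alpha_M$ of $\mathcal E_M$ over any compact neighborhood of $\alpha$ satisfy*
$$
\sqrt M(\hat\alpha_M-\alpha)\xrightarrow{D}\mathcal N(0,G^{-1}\Omega G^{-1}),\qquad\Omega_{il}=2\operatorname{Tr}(C_\alpha\,\partial_iC_\alpha\,C_\alpha\,\partial_lC_\alpha).
$$
*In the last formula, kernels are regarded as operators on $L^2(0,T)$.*

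## 4 Examples

### 4.1 Example: The First Fourier Mode

Let $D$ be known, let the noise level be constant, and let $h$ be the first Dirichlet eigenfunction of $\Delta$. Every isometry of $D$ preserves $h$. For generic $\theta$, Theorems 2 and 3 show that a pair $(\theta',\sigma')$ with constant $\sigma'$ and $V'\le V$ has the same law exactly when $\sigma'=\sigma$ and $\theta'=\theta\circ\Psi$ for an isometry $\Psi$ of $D$. By comparison, the closed one-mode Galerkin model depends on $\theta$ only through $\int_D\theta h^2$.

### 4.2 Example: Constant Temperature

If $q$ is constant, then $K(t,s)=q\sum_j\eta_j^2e^{-\mu_j(t+s)}$. Take the noncongruent isospectral polygons of Gordon et al. (1992), with $\theta=\sigma=1$ on both. Sensors with the same eigenfunction coefficients give the same law, and the volumes agree. An equivalence would have $\kappa=1$ and would be a congruence. So Theorem 2 fails without some nondegeneracy assumption.

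### 4.3 Example: A Covering of an Annulus

Let $D=\{1<|z|<4\}$ and $D'=\{1<|z|<2\}$ in $\mathbb C$, with $\Psi(z)=z^2$ and $\kappa=2|z|$. Given any system on $D$, define a system on $D'$ by (5) with $c=\sqrt2$.

The map $f\mapsto2^{-1/2}f\circ\Psi$ is an isometry from $H$ into $H'$. It intertwines $L$ with $L'$ and $q$ with $q'$, and it sends $\eta$ to $\eta'$. Hence $K'=K$, while $V'=2V$. So the volume condition in Theorem 2 cannot be dropped, even for generic $\theta$.

### 4.4 Example: Observation Noise

Suppose that an independent stationary process with unknown covariance is added to $X$. Its covariance cancels in (3). An unknown deterministic initial state changes only the mean of $X$. In both cases the law of the data still determines $K$, so the uniqueness assertions of Theorems 1 and 2 remain valid.

## 5 Conclusion

For a generic smooth diffusivity, the unobserved modes leave enough information in one observed mode to determine a minimal model of (1) up to symmetry. For $d\ge2$ this includes the domain and a spatially varying noise level.

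The proofs use smooth coefficients, spatially white noise, and the transient from a deterministic initial state. They do not cover a single stationary record, or a varying noise level when $d=1$. We prove no convergence rate over infinite-dimensional classes. We also do not know whether the volume condition can be removed in Example 4.1 for $d\ge2$, as Theorem 1 does on an interval.

## Appendix A: Proofs of the Theorems

### A.1 Standard Results

We use the following facts.

**(F1)** Weyl's law: $\operatorname{Tr}e^{-tL}\sim(4\pi t)^{-d/2}V$ as $t\downarrow0$ (Birman and Solomyak, 1980).

**(F2)** The ground state $\phi_1$ can be taken positive in $D$, and it tends to zero at the Lipschitz boundary (Gilbarg and Trudinger, 2001, Chapter 8). Eigenfunctions have no interior zero of infinite order, so their zero sets are Lebesgue null (Aronszajn, 1957).

**(F3)** Semiclassical quantizations of symbols with bounded derivatives of all orders are uniformly bounded on $L^2$, and they multiply like their symbols up to $O(\hbar)$. If $P$ is a semiclassical differential operator with principal symbol $p$, and $A$ quantizes a compactly supported symbol $b$ and has a compactly supported kernel, then $\frac i\hbar[P,A]$ quantizes $H_pb$ up to $O(\hbar)$ in norm. Here $H_p$ is the Hamiltonian vector field (Zworski, 2012, Chapter 4).

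**(F4)** In an analytic one-parameter family of compact self-adjoint operators, a finite group of eigenvalues that stays separated from the rest of the spectrum can be labeled analytically, together with orthonormal eigenvectors (Kato, 1976, Chapter VII).

**(F5)** The Cameron–Martin space of a Gaussian measure of full support on $\mathcal F$ is dense, and translations by its elements preserve null sets (Bogachev, 1998, Chapters 2–3). By Fubini's theorem, a Borel set is therefore null if it meets every translate of some finite-dimensional Cameron–Martin subspace in a Lebesgue null set.

### A.2 Proof of Theorem 1

In the coordinate $y$, the unitary map $f\mapsto\theta^{-1/4}f$ turns $L$ into $-\partial_y^2$ plus a smooth potential on $L^2(0,V)$. The spectrum is simple. With a suitable choice of signs, the classical asymptotics (Pöschel and Trubowitz, 1987, Chapter 2) give
$$
\sqrt{\mu_j}=\frac{\pi j}V+O(j^{-1}),\qquad\theta^{-1/4}\phi_j=\sqrt{\frac2V}\sin\frac{\pi jy}V+O(j^{-1}).
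$$
The second formula may be differentiated once, with error $O(1)$. By the Riemann–Lebesgue lemma,
$$
\langle q\phi_j,\phi_{j+n}\rangle\longrightarrow\hat q_n:=\frac1V\int_0^Vq\cos\frac{n\pi y}V\,dy.\tag{6}
$$

For $f\in C^\infty(\bar D)$, Green's formula gives
$$
\mu_j\langle f,\phi_j\rangle=-\big[f\,\partial_x\phi_j\big]_0^{2\pi}+\langle-\theta f_{xx},\phi_j\rangle.
$$
Apply it to $f=\eta$, which vanishes at the endpoints, and then to $f=-\theta\eta_{xx}$, which equals $-2\theta\theta_xh_x$ there. This yields $\mu_j^2\eta_j=[2\theta\theta_xh_x\partial_x\phi_j]_0^{2\pi}+O(1)$. Hence
$$
\mu_j^{3/2}\eta_j=k\sqrt{2/V}\,\big((-1)^{j+k}B-A\big)+o(1).\tag{7}
$$
Both (6) and (7) hold for every smooth positive $\theta$.

If $|A|\ne|B|$, then $\eta_j\ne0$ for large $j$. Its sign is eventually constant when $|A|>|B|$, and eventually alternating otherwise. Together with (2) and (6), this proves (4).

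Now let $(\theta',\sigma')$ have the same law. By (6) and (7), the sequence $\mu_j^3K_{jj}$ converges along each parity of $j$, to the two numbers $2k^2V^{-1}\hat q_0(A\pm B)^2$. These are positive and distinct by assumption.

The primed sequence also converges along each parity, and its nonzero terms are the same as those of the unprimed sequence. It must therefore have the same two positive limits. Thus $|A'|\ne|B'|$, and (4) holds for both systems.

All large eigenvalues of both operators now occur in $K$. They agree up to a shift of the index, so $V'=V$. Reflecting $\theta'$ preserves the law, because $h(2\pi-\cdot)=\pm h$, and it reverses $\epsilon'$. We may therefore assume $\epsilon'=\epsilon$.

By (4), $\theta'$ is then a constant multiple of $\theta$ as a function of $y$. The constant is one, since $\int_0^V\theta^{1/2}dy=2\pi$ for both. The maps $x(y)=\int_0^y\theta^{1/2}$ consequently agree, so $\theta'=\theta$ on $D$. Finally, $K$ is proportional to $\sigma^2$, so $\sigma'=\sigma$. The converse follows from the reflection symmetry. $\square$

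### A.3 From the Covariance to Geodesics

In this subsection the Hilbert spaces are complexified. Let $H_0$ be the closed span of $\{e^{-tL}\eta:t\ge0\}$, and let $\Pi$ be the orthogonal projection onto it. The space $H_0$ reduces $L$. It is spanned by the components of $\eta$ in the eigenspaces, so (N1) gives $H_0=H$.

On $H_0$ define $Q=\Pi q\Pi$ and the inner product $(f_1,f_2)_Q=\langle Qf_1,f_2\rangle$. Its norm is equivalent to that of $H$.

**Lemma 1.** *If $K=K'$, there is a unitary map $\mathcal T:(H_0,(\cdot,\cdot)_Q)\to(H_0',(\cdot,\cdot)_{Q'})$ with $\mathcal T\varphi(L)=\varphi(L')\mathcal T$ for every bounded function $\varphi$. In particular, $L|_{H_0}$ and $L'|_{H_0'}$ have the same eigenvalues.*

*Proof.* By (2), the families $e^{-tL}\eta$ and $e^{-tL'}\eta'$ have the same Gram kernel in these inner products. The map from one family to the other extends to a unitary $\mathcal T$ that intertwines the semigroups. It sends eigenvectors to eigenvectors with the same eigenvalue, and the eigenvectors span $H_0$. $\square$

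For $\hbar>0$, put $P=\hbar^2L/2$ and $U(t)=e^{-itP/\hbar}$. Identify $z=(x,\xi)$ with $(x,v)$ through $v=\theta(x)\xi$. Then $J_0=\theta|\xi|^2/2$ is the symbol of $P$, and its Hamiltonian flow $\Phi_t$ is the geodesic flow.

Fix $\zeta\in C_c^\infty(\mathbb R^d)$ with $\|\zeta\|_{L^2}=1$. For $z\in\mathbb R^{2d}$ define the wave packet
$$
e_z(y)=\theta(y)^{1/2}\,\hbar^{-d/4}\,\zeta\big((y-x)/\sqrt\hbar\big)\,e^{i\xi\cdot y/\hbar},\qquad y\in D.
$$
Plancherel's theorem gives $\int|\langle f,e_z\rangle|^2dz=(2\pi\hbar)^d\|f\|^2$, where $dz=dx\,d\xi$. Hence every trace class operator $F$ on $H$ satisfies
$$
(2\pi\hbar)^d\operatorname{Tr}F=\int\langle Fe_z,e_z\rangle\,dz.\tag{8}
$$
We write $f_1\approx f_2$ when $\|f_1-f_2\|\to0$ as $\hbar\to0$.

**Lemma 2.** *Let $x\in D$. Then $Pe_z\approx J_0(z)e_z$. If $\gamma_z([0,t])\subset D$, then also*
$$
U(-t)\,q\,U(t)e_z\approx q(\gamma_z(t))\,e_z.
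$$

*Proof.* For small $\hbar$, $e_z$ is a unit vector in $C_c^\infty(D)$. Direct differentiation gives the first claim. It also gives $\|(y-x)e_z\|+\|(-i\hbar\nabla-\xi)e_z\|=O(\sqrt\hbar)$.

Choose a symbol $b\in C_c^\infty(D\times\mathbb R^d)$ with $b(z)=1$. Take its support so small that the symbols $b_s=b\circ\Phi_{-s}$, $0\le s\le t$, are supported over a fixed compact subset of $D$. Let $\psi\in C_c^\infty(D)$ equal one near that set. Put $A_s=b_s(y,-i\hbar\nabla)\psi$, in the left quantization.

The kernel of $A_s$ lies in $C_c^\infty(D\times D)$, so its commutator with $P$ has no boundary term. By (F3), $\|\partial_sA_s+\frac i\hbar[P,A_s]\|=O(\hbar)$. Differentiating $U(-s)A_sU(s)$ then gives
$$
\|U(t)A_0-A_tU(t)\|=O(\hbar).
$$
Taylor's formula for $b$ at $z$, the localization estimate above and (F3) give $A_0e_z\approx e_z$. Hence $U(t)e_z\approx A_tU(t)e_z$.

The right side is supported in the spatial projection of $\operatorname{supp}b_t$. By the choice of $b$, this set can be placed in any neighborhood of $\gamma_z(t)$. Continuity of $q$ finishes the proof. $\square$

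Let $\nu$ be the finite measure $e^{-J_0}dz$ on $D\times\mathbb R^d$.

**Proposition 1.** *Let $S,S'$ have the same dimension and the same law. Assume that both satisfy*
$$
\operatorname{Tr}\big((1-\Pi)e^{-tL}\big)=o(t^{-d/2})\qquad(t\downarrow0).\tag{9}
$$
*Then $(J_0,\dots,J_n)_*\nu=(J_0',\dots,J_n')_*\nu'$ for every $n$.*

*Proof.* **Step 1: invariant traces.** Let $\dagger$ denote the adjoint for $(\cdot,\cdot)_Q$. On $H_0$ put
$$
R_t=U(t)^\dagger U(t)=Q^{-1}U(-t)QU(t).
$$
This operator is self-adjoint for $(\cdot,\cdot)_Q$. Its spectrum lies in $[\Lambda^{-1},\Lambda]$, where $\Lambda=\max_{\bar D}q/\min_{\bar D}q$. Fix $\lambda\in\mathbb R^n$ and $\beta,\varepsilon>0$, and define
$$
Y=\exp\Big(i\sum_{k=1}^n\frac{\lambda_k}{\varepsilon^k}\sum_{j=0}^k(-1)^{k-j}\binom kj\log R_{j\varepsilon}\Big),\qquad I_\hbar=(2\pi\hbar)^d\operatorname{Tr}_{H_0}(Ye^{-\beta P}).
$$
The operator $Y$ is unitary for $(\cdot,\cdot)_Q$, so its norm in $H$ is at most $\sqrt\Lambda$. By Lemma 1, $\mathcal T$ intertwines $U(t)$ and its adjoint with their primed versions. It therefore intertwines $Y$ with $Y'$. Traces are invariant under similarity, so
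$$
I_\hbar=I_\hbar'.\tag{10}
$$

**Step 2: removing the projection.** Put $f_z=\Pi e^{-\beta P/2}e_z$. By (8), $I_\hbar=\int\langle Yf_z,f_z\rangle\,dz$. By (8) and (9),
$$
\int\|(1-\Pi)e^{-\beta P/2}e_z\|^2dz\to0.
$$
Pass to a sequence $\hbar\to0$ along which this integrand tends to zero almost everywhere, for both systems.

Lemma 2 and the spectral theorem give $f_z\approx e^{-\beta J_0(z)/2}e_z$ for almost every $z$ over $D$. If $x\notin\bar D$, then $f_z=0$ for small $\hbar$. By (8), (9) and (F1),
$$
\int\|f_z\|^2dz\longrightarrow(2\pi/\beta)^{d/2}V=\int_{D\times\mathbb R^d}e^{-\beta J_0}dz.
$$
Scheffé's lemma now yields
$$
\|f_z\|^2\longrightarrow1_D(x)\,e^{-\beta J_0(z)}\quad\text{almost everywhere and in }L^1(dz).\tag{11}
$$

**Step 3: the limit $\hbar\to0$.** Let $Z_\varepsilon=\{z:\gamma_z([0,n\varepsilon])\subset D\}$. For almost every $z\in Z_\varepsilon$ and for $0\le t\le n\varepsilon$, Lemma 2 gives
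$$
U(-t)QU(t)f_z=\Pi U(-t)qU(t)f_z\approx q(\gamma_z(t))f_z.
$$
The case $t=0$ gives $Q^{-1}f_z\approx q(x)^{-1}f_z$. Hence $R_tf_z\approx e^{w(\gamma_z(t))-w(x)}f_z$.

For a self-adjoint $F$, a real number $a$ and a Lipschitz function $\varphi$, the spectral theorem gives
$$
\|(\varphi(F)-\varphi(a))f\|\le\operatorname{Lip}(\varphi)\,\|(F-a)f\|.
$$
Apply this in the $Q$-norm, first to the logarithm on $[\Lambda^{-1},\Lambda]$ and then to $s\mapsto e^{is}$. We obtain $Yf_z\approx e^{i\omega_\varepsilon(z)}f_z$, where
$$
\omega_\varepsilon(z)=\sum_{k=1}^n\frac{\lambda_k}{\varepsilon^k}\sum_{j=0}^k(-1)^{k-j}\binom kj\,w(\gamma_z(j\varepsilon)).
$$
For every $z$ we have $|\langle Yf_z,f_z\rangle|\le\sqrt\Lambda\|f_z\|^2$. By (11) and generalized dominated convergence,
$$
\limsup_{\hbar\to0}\Big|I_\hbar-\int_{Z_\varepsilon}e^{i\omega_\varepsilon-\beta J_0}dz\Big|\le\sqrt\Lambda\int_{(D\times\mathbb R^d)\setminus Z_\varepsilon}e^{-\beta J_0}dz.\tag{12}
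$$

**Step 4: the limit $\varepsilon\to0$.** The sets $Z_\varepsilon$ increase to $D\times\mathbb R^d$, and $\omega_\varepsilon\to\sum_k\lambda_kJ_k$ pointwise. Combine (10) with (12) for both systems, and let $\varepsilon\to0$. This shows that
$$
\int_{D\times\mathbb R^d}\exp\Big(i\sum_{k=1}^n\lambda_kJ_k-\beta J_0\Big)dz
$$
is the same for $S$ and $S'$, for all $\lambda$ and all $\beta>0$. Uniqueness of Fourier–Laplace transforms proves the claim. $\square$

### A.4 Proof of Theorem 2

**Step 1: equivalent systems.** A map $\Psi$ as in Definition 2 satisfies the classical conformal covariance identity
$$
\Delta\big(\kappa^{(d-2)/2}f\circ\Psi\big)=\kappa^{(d+2)/2}(\Delta f)\circ\Psi.
$$
If $\theta'=\kappa^{-2}\theta\circ\Psi$, then
$$
\mathcal Uf=\kappa^{(d-2)/2}f\circ\Psi\tag{13}
$$
is unitary from $H$ to $H'$. It intertwines the two operators on test functions, and hence their Friedrichs extensions $L$ and $L'$.

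The other relations in (5) say that $q'=c^2q\circ\Psi$ and $\eta'=c^{-1}\mathcal U\eta$. Thus $K'=K$. A change of variables gives $V'=V$.

**Step 2: minimality.** From now on $S$ is nondegenerate and $K=K'$. By (N1) and Lemma 1,
$$
\operatorname{Tr}e^{-tL'}=\operatorname{Tr}e^{-tL}+\operatorname{Tr}\big((1-\Pi')e^{-tL'}\big).
$$
Part 1 follows from (F1). Under the assumptions of part 2, the same identity gives (9) for $S'$. For $S$, (9) is trivial. So Proposition 1 applies.

**Step 3: a map between the phase spaces.** The map $(J_0,\dots,J_{r+1})$ is proper on $\bar D\times\mathbb R^d$, because $J_0$ is. Its image is thus closed and contains the support of the pushforward of $\nu$. Since $\nu'$ has a positive density, every value of the primed map on $D'\times\mathbb R^d$ lies in that support.

Hence for each $z'\in D'\times(\mathbb R^d\setminus\{0\})$ there is a point $\chi(z')\in\mathcal P$ with
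$$
J_k(\chi(z'))=J_k'(z'),\qquad0\le k\le r+1.\tag{14}
$$
This point is unique by (N2). Injectivity and properness make $\chi$ continuous. Since $\mathbf J$ is an immersion, it has smooth local left inverses, so $\chi$ is smooth. Proposition 1 and the injectivity of $\mathbf J$ also give $\chi_*\nu'=\nu$.

**Step 4: the map preserves fibers.** We show that the base point of $\chi(x',v')$ does not depend on $v'$.

Let $d\ge2$, and consider a line $v'=v_0+sv_1$ that avoids the origin. The function $p_k(s)=J_k'(x',v_0+sv_1)$ is a polynomial of degree at most $k$. By (14) and (N3), the base point of $\chi(x',v_0+sv_1)$ takes fewer than $r^2$ values. It is continuous in $s$, so it is constant. Any two nonzero vectors are joined by at most two such lines, which proves the claim.

If $d=1$ and $\chi(x',v')=(x,v)$, homogeneity and (N2) give $\chi(x',\lambda v')=(x,\lambda v)$ for all $\lambda\ne0$. The claim follows again.

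Denote the base point by $\Psi(x')$. This defines a smooth map $\Psi:D'\to\bar D$.

**Step 5: the metric and the temperature.** Let $\mathcal X$ be the generator of the geodesic flow. Then $\mathcal XJ_0=0$ and $\mathcal XJ_k=J_{k+1}$ for $k\ge1$. Differentiating (14) along $\mathcal X'$ gives $d\mathbf J(d\chi\,\mathcal X')=d\mathbf J(\mathcal X\circ\chi)$. By (N2), $d\chi\,\mathcal X'=\mathcal X\circ\chi$. The spatial component of this identity says that
$$
\chi(x',v')=(\Psi(x'),d\Psi(x')v').
$$

The case $k=0$ of (14) now gives $\Psi^*g=g'$. So $\Psi$ is conformal, with $\kappa^2=\theta\circ\Psi/\theta'$ bounded above and away from zero. The case $k=1$ gives $dw'=d(w\circ\Psi)$. Hence $q'=c^2q\circ\Psi$ for a constant $c>0$.

These are the first two relations in (5). If $d=1$, the noise levels are constant, so $\kappa$ is constant and $\Psi$ is affine.

**Step 6: the domain.** The map $\Psi$ is a local diffeomorphism. Its image $D_1$ is therefore open and lies in $\operatorname{int}\bar D=D$.

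The spatial marginal of $\nu$ is $(2\pi)^{d/2}\mathrm{vol}_g$, so $\Psi_*\mathrm{vol}_{g'}=\mathrm{vol}_g$. Since $\Psi$ is a local isometry, the area formula shows that almost every point of $D$ has exactly one preimage. A point with two preimages would have a whole neighborhood of such points. Hence $\Psi$ is injective.

By (13), applied to $\Psi:D'\to D_1$, the function $\mathcal U^{-1}\phi_1'$ belongs to $H_0^1(D_1)\subset H_0^1(D)$ and has Rayleigh quotient $\mu_1'$. Lemma 1 and (N1) show that $\mu_1$ is an eigenvalue of $L'$, so $\mu_1'\le\mu_1$. By the variational principle, $\mathcal U^{-1}\phi_1'$ is a nonzero multiple of $\phi_1$.

Suppose that $x\in D\cap\partial D_1$, and choose $x_n'$ with $\Psi(x_n')\to x$. The points $x_n'$ leave every compact subset of $D'$, so $\phi_1'(x_n')\to0$. The bounds on $\kappa$ then give $\phi_1(x)=0$, contrary to (F2). Since $D$ is connected, $D_1=D$.

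**Step 7: the sensor.** Put $\tilde\eta=c\,\mathcal U^{-1}\eta'$. Then $\eta$ and $\tilde\eta$ give the same kernel (2) for the same $L$ and $q$. The spectrum is simple, so
$$
\tilde\eta_j\tilde\eta_l\langle q\phi_j,\phi_l\rangle=\eta_j\eta_l\langle q\phi_j,\phi_l\rangle\qquad\text{for all }j,l.
$$
The diagonal equations give $\tilde\eta_j=\epsilon_j\eta_j$ with $\epsilon_j=\pm1$. Define an orthogonal operator by $E\phi_j=\epsilon_j\phi_j$. It commutes with $L$. Since no $\eta_j$ vanishes, it also commutes with multiplication by $q$, and hence by $w$.

Write $\mathcal D(f_1,f_2)=\int_D\nabla f_1\cdot\nabla f_2$. For smooth $b_1,b_2$ and $f_1,f_2\in H_0^1(D)$, the product rule gives
$$
\begin{aligned}
2\langle(\theta\nabla b_1\cdot\nabla b_2)f_1,f_2\rangle={}&\mathcal D(b_1f_1,b_2f_2)+\mathcal D(b_2f_1,b_1f_2)\\&-\mathcal D(b_1b_2f_1,f_2)-\mathcal D(f_1,b_1b_2f_2).
\end{aligned}
$$
The operator $E$ preserves $H_0^1(D)$ and $\mathcal D$. So if it commutes with $b_1$ and $b_2$, it commutes with $\theta\nabla b_1\cdot\nabla b_2$. By induction it commutes with every $w_k$.

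The critical set of $w$ in $D$ is null. Otherwise all derivatives of $w$ of positive order would vanish at some point $x$ of that set. Then $\mathbf J(x,v)=\mathbf J(x,-v)$, contrary to (N2).

By (N4), every bounded Borel function on $D$ is therefore almost everywhere a Borel function of $(w_2,\dots,w_r)$. Thus $E$ commutes with all multiplication operators, and so it is one. Since $E\phi_1=\epsilon_1\phi_1$ and $\phi_1>0$, we get $E=\epsilon_1I$. Replacing $c$ by $\epsilon_1c$ gives the last relation in (5). This proves part 2.

If both systems are nondegenerate, part 1 applies in both directions and gives $d'=d$ and $V'=V$. This proves the last assertion. $\square$

### A.5 Proof of Theorem 3

Put $a=-\log\theta$. Fix $\sigma$, and fix a Gaussian measure of full support for $a$, with Cameron–Martin space $\mathcal C$.

**Lemma 3.** *Condition (N1) fails only on a negligible set of $a$. This set does not depend on $\sigma$.*

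*Proof.* The eigenvalue problem is $-\Delta\phi=\mu e^a\phi$. Equivalently, $e^{a/2}\phi$ is an eigenvector, with eigenvalue $1/\mu$, of the compact self-adjoint operator $e^{a/2}(-\Delta)^{-1}e^{a/2}$ on $L^2(D)$. This operator depends analytically on $a$.

Let $\mathcal G_n$ be the set of $a$ for which $\mu_1<\dots<\mu_{n+1}$ and $\int h\phi_j\ne0$ for $j\le n$. It is open. We show by induction that it is dense, starting from $\mathcal G_0=\mathcal F$.

Let $a\in\mathcal G_{n-1}$, and perturb it to $a+sb$ with $b\in C_c^\infty(D)$. Suppose that $\mu=\mu_n$ is multiple. The derivatives of its branches are the eigenvalues of the matrix $(-\mu\int be^a\phi_j\phi_l)$, indexed by a basis of the eigenspace. If this matrix were scalar for every $b$, two basis functions would satisfy $\phi_j^2=\phi_l^2$ and $\phi_j\phi_l=0$, which is impossible. So finitely many arbitrarily small perturbations make $\mu_n$ simple.

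Suppose next that $\mu$ is simple and that its eigenfunction satisfies $\int h\phi=0$. By the Fredholm alternative there is $\psi\in H_0^1(D)$ with $(-\Delta-\mu e^a)\psi=h$ and $\int e^a\phi\psi=0$. Differentiating the eigenvalue equation in $s$ gives $(-\Delta-\mu e^a)\dot\phi=(\dot\mu+\mu b)e^a\phi$. Hence
$$
\int h\dot\phi=\mu\int be^a\phi\psi.
$$
Since $h\ne0$, we have $\psi\ne0$. By (F2), $\phi\psi$ does not vanish almost everywhere. So the derivative is nonzero for some $b$, and density follows.

To show that $\mathcal G_n^c$ is null, fix $a_0$ and choose $m\ge n$ with $\mu_m<\mu_{m+1}$ at $a_0$. This gap persists on a convex open neighborhood $\mathcal O$. Choose a nonzero $b\in\mathcal C$ with $a_0+b\in\mathcal O\cap\mathcal G_m$. Then $a+b\in\mathcal O\cap\mathcal G_m$ for all $a$ in a smaller neighborhood $\mathcal O_0$.

For such $a$, label the first $m$ eigenpairs analytically on the interval $\{s:a+sb\in\mathcal O\}$, using (F4). The differences of the eigenvalues and the numbers $\int h\phi_j$ are nonzero at $s=1$. They therefore have only countably many zeros.

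Thus $\mathcal O_0\setminus\mathcal G_n$ meets every line parallel to $b$ in a countable set, and it is null by (F5). Countably many sets $\mathcal O_0$ cover $\mathcal F$. Finally, (N1) holds on $\bigcap_n\mathcal G_n$. $\square$

**Lemma 4.** *Let $\mathcal O\subset\mathcal F\times\mathbb R^n$ be open and let $m>n$. Let $F(a,y)\in\mathbb R^m$ be a smooth function of $y$ and of finitely many derivatives of $a$, evaluated at points listed among the coordinates of $y$. Suppose that $\partial_aF$ is onto at every point of $\mathcal O$. Then the set of $a$ for which $F(a,y)=0$ has a solution in $\mathcal O$ is negligible.*

*Proof.* The zero set in any open subset of $\mathcal O$ is an $F_\sigma$ set. So is its projection to $\mathcal F$, because $\mathbb R^n$ is $\sigma$-compact.

Since $\mathcal C$ is dense, each point of $\mathcal O$ has a neighborhood $\mathcal O_0$ on which $\partial_aF$ is already onto on a fixed finite-dimensional subspace $\mathcal C_0\subset\mathcal C$. For each $a$, the set
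$$
\{(b,y)\in\mathcal C_0\times\mathbb R^n:(a+b,y)\in\mathcal O_0,\ F(a+b,y)=0\}
$$
is a manifold of dimension $\dim\mathcal C_0+n-m<\dim\mathcal C_0$. Its projection to $\mathcal C_0$ is Lebesgue null. Apply (F5), and cover $\mathcal O$ by countably many such neighborhoods. $\square$

*Proof of Theorem 3.* We have $w=a+2\log\sigma$ and $J_k=\mathcal X^kw$ for $k\ge1$, where
$$
\mathcal X=v\cdot\partial_x+\big(\tfrac12|v|^2\nabla a-(v\cdot\nabla a)v\big)\cdot\partial_v.
$$
By induction,
$$
J_k(x,v)=\partial^ka(x)[v^k]+\cdots\quad(k\ge1),\qquad w_k(x)=2\,\partial^ka(x)[(\theta\nabla w)^k]+\cdots\quad(k\ge2).
$$
The omitted terms involve only derivatives of $a$ at $x$ of order less than $k$.

A failure of (N2), (N3) or (N4) produces a solution of one of the following systems. We let the base points range over all of $\mathbb R^d$. The vectors $v,\tilde v,v_i$ are nonzero, and $1\le k\le r$.

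| Equations | Side conditions | Leading term | Unknowns | Number of equations |
|---|---|---|---|---|
| $J_k(x,v)=J_k(\tilde x,\tilde v)$ | $x\ne\tilde x$ | $\partial^ka(x)[v^k]$ | $4d$ | $6d+1$ |
| $J_k(x,v)=J_k(x,\tilde v)$, $k$ odd | $v\ne\tilde v$ | $\partial^ka(x)[v^k-\tilde v^k]$ | $3d$ | $3d+1$ |
| $dJ_k(x,v)(\dot x,\dot v)=0$ | $\dot x\ne0$ | $\partial^{k+1}a(x)[v^k,\dot x]$ | $4d$ | $6d+1$ |
| $dJ_k(x,v)(0,\dot v)=0$ | $\dot v\ne0$ | $k\,\partial^ka(x)[v^{k-1},\dot v]$ | $3d$ | $6d+1$ |
| $J_k(x_i,v_i)=p_k(s_i)$, $i\le r^2$ | $x_i$ distinct | $\partial^ka(x_i)[v_i^k]$ | $r^2(2d+1)+\frac{r(r+3)}2$ | $r^2(6d+1)$ |
| $w_k(x)=w_k(\tilde x)$, $k\ge2$ | $x\ne\tilde x$, $\nabla w(x)\ne0$ | $2\,\partial^ka(x)[(\theta\nabla w)^k]$ | $2d$ | $6d$ |

Each leading term is a nonzero linear form in the displayed derivative of $a$. Indeed, symmetric products of nonzero vectors are nonzero, and odd tensor powers of distinct real vectors are distinct.

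Derivatives of different orders, or at different points, can be varied independently. In each row, $\partial_aF$ is therefore triangular with nonzero diagonal terms, and so it is onto. Each row has more equations than unknowns. Lemmas 3 and 4 prove the theorem. $\square$

The equations in the table are jointly continuous in $(a,\log\sigma)$, and their side conditions are open. The proof thus gives the following slightly stronger statement.

**Corollary 1.** *For fixed $D$ and $h$, all degenerate parameters $(\log\theta,\log\sigma)$ lie in an $F_\sigma$ set $\mathcal B\subset\mathcal F^2$ whose section at each fixed $\sigma$ is negligible.*

### A.6 Proof of Theorem 4

We begin with two observations.

First, $\vartheta\mapsto C_\vartheta\in L^2([0,T]^2)$ is real analytic for the supremum norm. To see this, replace $L$ by $e^bL$ with $b$ complex and uniformly small. On $\{|\arg z|\ge\pi/4\}$ we have $\|L(z-L)^{-1}\|\le\sqrt2$. A Neumann series shows that $(z-e^bL)^{-1}$ is holomorphic in $b$ and is $O((1+|z|)^{-1})$ there. The contour integral for $\exp(-te^bL)$ is then holomorphic in $b$ and bounded uniformly in $t$. Inserting this in (2), extended bilinearly, gives the claim.

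Second, the Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E\|\hat C_M-C_\vartheta\|^6=O(M^{-3})$. By the Borel–Cantelli lemma,
$$
M^{1/4}\mathcal E_M(\vartheta)\to0\quad\text{almost surely}.\tag{15}
$$

**Part 1.** A minimizer $\hat\vartheta_M$ satisfies
$$
\mathcal E_M(\hat\vartheta_M)+M^{-1/4}V(\hat\vartheta_M)\le\mathcal E_M(\vartheta)+M^{-1/4}V(\vartheta).
$$
By (15), $C_{\hat\vartheta_M}\to C_\vartheta$ and $\limsup V(\hat\vartheta_M)\le V(\vartheta)$. Every limit point in $\mathbb H$ therefore has the same law as $\vartheta$ and no larger volume. By Theorem 2 it equals $\vartheta$.

**Part 2.** We follow Doob (1949). By Corollary 1 and Fubini's theorem, $\mathcal B$ has prior probability zero. By tightness, the prior is carried by a $\sigma$-compact set of nondegenerate parameters, which we view in $C(\bar D)^2$.

On this set the map $\vartheta\mapsto C_\vartheta$ is continuous, and it is injective by Theorem 2. So it has a Borel inverse. By (15), $\vartheta$ is almost surely a measurable function of $(X^m)_{m\ge1}$. Martingale convergence shows that the posterior mass of each set in a countable base converges to its indicator at $\vartheta$. Fubini's theorem gives the assertion.

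**Part 3.** Write $\mathcal B$ as an increasing union of closed sets $\mathcal B_m$. Consider the set of $\log\theta_0$ for which
$$
\operatorname{Leb}\{\alpha:|\alpha|\le m,\ \vartheta_\alpha\in\mathcal B_m\}\ge1/m.
$$
It is closed by the reverse Fatou lemma. It is null for every Gaussian measure of full support, by Corollary 1, translation invariance of negligibility, and Fubini's theorem. Hence for generic $\theta_0$ the set $Z=\{\alpha:\vartheta_\alpha\in\mathcal B\}$ is Lebesgue null. By Theorem 2, $\alpha\mapsto C_\alpha$ is injective outside $Z$.

Suppose that the maximal rank of its derivative were less than $n$. Near a point of maximal rank, the constant rank theorem gives coordinates in which $C_\alpha$ does not depend on the last coordinate. By Fubini's theorem, some line in that direction contains two points outside $Z$. This contradicts injectivity. So the analytic function $\det G$ is not identically zero, and it is nonzero almost everywhere.

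Near a point where $\det G\ne0$, choose a bounded linear map $\ell$ into $\mathbb R^n$ such that $\alpha\mapsto\ell C_\alpha$ is a local diffeomorphism. The set $\{\ell C_{\tilde\alpha}:\tilde\alpha\in Z\}$ is null, being the image of a null set under a smooth map of $\mathbb R^n$ to itself. So for almost every nearby $\alpha$, no $\tilde\alpha\in Z$ has $C_{\tilde\alpha}=C_\alpha$.

Consequently, for almost every $\alpha\in\mathbb R^n$, the matrix $G$ is invertible and $C_{\tilde\alpha}\ne C_\alpha$ for every $\tilde\alpha\ne\alpha$. Fix such an $\alpha$. Compactness and (15) give $\hat\alpha_M\to\alpha$ almost surely. The first-order condition for $\mathcal E_M^2$ and Taylor's formula then give
$$
(G+o_P(1))\sqrt M(\hat\alpha_M-\alpha)=\Big(\big(\partial_iC_\alpha,\sqrt M(\hat C_M-C_\alpha)\big)_{L^2}\Big)_{i\le n}+o_P(1).
$$
The leading term on the right is a normalized sum of independent centered Gaussian quadratic forms with covariance matrix $\Omega$. The central limit theorem and Slutsky's lemma complete the proof. $\square$
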